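# The Exact Amount of Nonconstructivity in Learning Minimal Programs of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Zeugmann measured the difficulty of a learning problem by the length of a help-word that lets a strategy learn every total function with a program of index at most $n$. They showed that $n+1$ bits suffice to identify minimal programs finitely, and that $2\log n$ bits suffice to identify them in the limit. They left open whether these bounds can be improved.

We settle both questions. For finite identification, the optimal amount over all Gödel numberings is $\frac{\log_2 3}{3}\,n\approx 0.528\,n$, up to an additive constant. Allowing any recursively bounded number of mind changes does not reduce it, and every Kolmogorov numbering requires a linear amount. For identification in the limit, the optimal amount is $\log n\pm O(1)$ in every Kolmogorov numbering. We also obtain tight bounds for approximately minimal programs and for indexed families.

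**Keywords:** inductive inference, nonconstructivity, advice, minimal programs, Kolmogorov numberings

## 1. Introduction

A problem that no algorithm solves may become solvable when a few correct bits are supplied from outside. Counting these bits goes back at least to Bārzdiņš [1], who showed that logarithmically many describe an initial segment of a recursively enumerable set. Karp and Lipton [11] studied such advice in complexity theory, and Freivalds [4] used its length to measure the nonconstructivity of a computation.

Freivalds and Zeugmann [8] brought this measure to Gold's [9] model of learning. A strategy reads the values $f(0),f(1),\ldots$ of a recursive function and conjectures programs for it. It also receives a binary help-word. For each $n$, a single help-word must work for all total functions having a program of index at most $n$.

Learning arbitrary programs in the limit is very cheap in this model: any unbounded nondecreasing recursive amount suffices, up to an additive constant. For minimal programs in a Gödel numbering, the upper bounds in [8] are $2\log n$ for learning in the limit and $n+1$ for finite learning, where the strategy must commit to one answer (Theorems 3 and 4 there). That paper gives no corresponding lower bounds and asks whether the two results can be improved. To our knowledge they have remained the best known.

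Several related problems have been studied. Jain, Stephan and Zeugmann [10] investigated help-words for learning languages from text. Freivalds and Wiehagen [7] gave the strategy an upper bound on the minimal index instead of a help-word. Freivalds, Botuscharov and Wiehagen [5] asked, in that setting, for programs that are small in terms of the supplied bound. Brattka [2, Proposition 18] showed that such a bound, together with an oracle for the halting problem, suffices to compute some program for the target. Freivalds and Jain [6] studied minimal identification without help in Kolmogorov numberings. Teutsch and Zimand [14] and Vereshchagin [15] considered short lists containing a minimal or nearly minimal program for a function.

Our main result determines the amount needed for minimal finite identification. Put
$$\alpha=\frac{\log_2 3}{3}=0.5283\ldots$$
We show that $\alpha n+7$ bits suffice in every numbering (Theorem 2). Conversely, a recursive bound suffices for all Gödel numberings, up to additive constants, only if it is at least $\alpha n-O(1)$ (Theorem 4). The lower bound persists if the strategy may change its mind $b(n)$ times, for any recursive function $b$.

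The difficulty does not depend on a specially built numbering or on exact minimality. Take any Kolmogorov numbering and any rational $\gamma\ge1$, and ask for a program whose index is at most the $\gamma$th power of the minimal index. Then the optimal amount is $\Theta(n^{1/\gamma})$ for finite learning and $\frac1\gamma\log n\pm O(1)$ for learning in the limit (Theorems 6 and 7). The case $\gamma=1$ proves the exponential gap suggested by the upper bounds in [8]. Finally, we remove the factor two between the bounds of [8] for indexed families (Theorem 8).

## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\ldots\}$. Logarithms are to base 2 and are not rounded. We write $|\sigma|$ for the length of a string $\sigma$, and $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$. Two strings are *comparable* if one is a prefix of the other. A total function is identified with its sequence of values, and $f^\ell$ is a code of $(f(0),\ldots,f(\ell))$.

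The class of total recursive functions of one variable is $\mathcal R$. The classes of partial recursive and of total recursive functions of two variables are $\mathcal P^2$ and $\mathcal R^2$. A *numbering* is a function $\psi\in\mathcal P^2$. We put $\psi_i(x)=\psi(i,x)$, and $\min_\psi f$ is the least $i$ with $\psi_i=f$. Computation steps refer to a fixed machine for the numbering in question. If $\psi\in\mathcal R^2$, then $\{\psi_i\mid i\in\mathbb N\}$ is an *indexed family*.

A numbering $\varphi$ is a *Gödel numbering* if every numbering $\psi$ has a *compiler* $c\in\mathcal R$ with $\psi_i=\varphi_{c(i)}$ for all $i$. It is a *Kolmogorov numbering* if $c$ can always be chosen so that $c(i)\le C(i+1)$, where the positive integer $C$ depends on $\psi$. We fix one Kolmogorov numbering $\theta$ throughout.

A *strategy* is a partial recursive map $S$ that takes a code $f^\ell$ and a binary word $w$ and returns a number or the symbol "?".

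**Definition 1 (cf. Gold [9], Case and Smith [3]).** *A strategy $S$ with the word $w$* converges on $f$ to $i\in\mathbb N$ *if $S(f^\ell,w)$ is defined for all $\ell$ and equals $i$ for almost all $\ell$. A* mind change *is a pair of adjacent unequal entries in the output sequence after all symbols ? have been deleted. Convergence without mind changes is called* finite.

In [8], finite convergence is signalled by the first immediate repetition of a hypothesis. The two conventions are equivalent. In one direction, output ? until that repetition occurs. In the other, output $\ell$ on $f^\ell$ until the first number appears, and then keep that number.

**Definition 2 (Freivalds and Zeugmann [8]).** *Let $\psi\in\mathcal P^2$ and $\mathcal U\subseteq\mathcal R$. A strategy $S$* identifies $\mathcal U$ in the limit with nonconstructivity $d(n)$ *with respect to $\psi$ if for every $n$ there is a help-word $w_n$ with $|w_n|\le d(n)$ such that $S$ with $w_n$ converges on every $f\in\mathcal U\cap\{\psi_0,\ldots,\psi_n\}$ to a $\psi$-program for $f$. The identification is* finite *if this convergence is always finite, and* $\psi$-minimal *if the limit is always $\min_\psi f$.*

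The strategy is not given $n$, and nothing is required of it on other words. We also use two relaxations of minimal finite identification.

**Definition 3.** *An identification as in Definition 2 has* bounded mind changes *if there is a $b\in\mathcal R$ such that, for all $n$, the strategy with $w_n$ makes at most $b(n)$ mind changes on each $f\in\mathcal U\cap\{\psi_0,\ldots,\psi_n\}$.*

*For rational $\gamma\ge1$, a $\psi$-program $i$ for $f$ is* $\gamma$-short *if $i\le(\min_\psi f)^\gamma$. An identification is* $\gamma$-short *if all its limits are $\gamma$-short.*

Thus $1$-short means minimal, and every finite identification has bounded mind changes.

## 3. Results

We begin with the upper bound for minimal finite identification. The first step is to sort programs according to the branches they follow. Grouping compatible programs is familiar from amalgamation (cf. [3, 8]) and from Brattka's pockets [2]. Here we need to control how the groups change over time.

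Fix $\psi\in\mathcal P^2$ and $N\ge1$. For $i<N$, let $\sigma_i^0$ be the empty string. To pass from time $t$ to time $t+1$, put $i=t\bmod N$ and $x=|\sigma_i^t|$. If $\psi_i(x)$ halts within $t$ steps, append its value to $\sigma_i^t$. Change nothing else.

The *leaves* at time $t$ are the distinct $\preceq$-maximal strings among $\sigma_0^t,\ldots,\sigma_{N-1}^t$. They are pairwise incomparable. Let $p_t$ be their number, let $p_*=\max_t p_t$, and let $t_*$ be the least time with $p_{t_*}=p_*$.

**Lemma 1.** *The leaves can be numbered $\lambda_0^t,\ldots,\lambda_{p_t-1}^t$, effectively in $N$ and $t$, so that the following hold.*

1. *$1\le p_t\le p_{t+1}\le N$, and $\lambda_j^t\preceq\lambda_j^{t+1}$ for all $j<p_t$.*
2. *Let $B_j^t$ be the set of all $i<N$ such that $\lambda_j^t$ is the only leaf extending $\sigma_i^t$. For each $t$, these sets are nonempty and pairwise disjoint. If $p_t=p_{t+1}$, then $B_j^t\subseteq B_j^{t+1}$.*
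3. *Put $\lambda_j^*=\lambda_j^{t_*}$. Every $f\in\mathcal R\cap\{\psi_0,\ldots,\psi_{N-1}\}$ extends $\lambda_j^*$ for exactly one $j=j(f)$. Every program $i<N$ for $f$ lies in $B_{j(f)}^t$ for almost all $t$, and $f=\bigcup_{t\ge t_*}\lambda_{j(f)}^t$. In particular, the map $f\mapsto j(f)$ is injective.*

*Proof.* At time 0 there is one leaf. Suppose that a string $\sigma$ is extended to $\sigma a$. If $\sigma$ was a leaf, then $\sigma a$ replaces it and inherits its number. If $\sigma a$ is a prefix of an old leaf, the leaves do not change. Otherwise all old leaves remain, and $\sigma a$ is an additional leaf, which receives the next number. This proves (1).

The sets $B_j^t$ are disjoint by definition, and $B_j^t$ contains every $i$ with $\sigma_i^t=\lambda_j^t$. Let $p_t=p_{t+1}$ and $i\in B_j^t$. For $k\ne j$, the strings $\sigma_i^t$ and $\lambda_k^t$ are incomparable, since $\lambda_k^t$ is maximal and does not extend $\sigma_i^t$. Their extensions at time $t+1$ are then incomparable as well. Some leaf extends $\sigma_i^{t+1}$, so $i\in B_j^{t+1}$. This proves (2).

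For (3), let $i<N$ and $\psi_i=f\in\mathcal R$. Take any $t\ge t_*$ so large that $\sigma_i^t$ is at least as long as every $\lambda_j^*$. Then
$$\sigma_i^t\preceq\lambda_j^t\quad\text{implies}\quad\lambda_j^*\preceq\sigma_i^t\preceq f .$$
At least one $j$ satisfies the premise. At most one $j$ satisfies $\lambda_j^*\preceq f$, and this condition depends on $f$ alone. Hence $j(f)$ is well defined and $i\in B_{j(f)}^t$. The strings $\lambda_{j(f)}^t$ form a chain and extend arbitrarily long prefixes of $f$, so their union is $f$. ∎

It is therefore enough for a help-word to select one program from each final group. A product of positive integers with sum $N$ is at most $3^{N/3}$. This classical estimate also appears in the theorem of Moon and Moser [13] on maximal cliques. The strategy cannot tell when the groups have become final. We show that listing the selections from all times costs only a constant factor.

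**Theorem 2.** *For every $\psi\in\mathcal P^2$, and in particular for every Gödel numbering, the class $\mathcal R$ can be $\psi$-minimal finitely identified with nonconstructivity $\alpha n+7$.*

*Proof.* For $N\ge1$, let
$$V_N=\bigcup_{t\in\mathbb N}B_0^t\times\cdots\times B_{p_t-1}^t .$$
This set of tuples is recursively enumerable, uniformly in $N$. We claim that
$$|V_N|\le18\cdot3^{N/3}.\tag{1}$$

Fix a value $p$ taken by $p_t$. The times with $p_t=p$ form an interval, during which the sets $B_j^t$ only grow. So the tuples of length $p$ in $V_N$ form a product of $p$ disjoint nonempty subsets of $\{0,\ldots,N-1\}$. After increasing one factor if necessary, their number is at most $a_1\cdots a_p$ for some positive integers with $a_1+\cdots+a_p=N$.

Every positive integer $a$ satisfies
$$a^3\le3^a\,(8/9)^{|a-3|}.$$
For $a=1,2,3$ this is checked directly. For $a\ge3$, passing to $a+1$ multiplies the left side by at most $64/27$ and the right side by $72/27$. Taking cube roots and using the triangle inequality, we get
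$$a_1\cdots a_p\le3^{N/3}(8/9)^{\frac13\sum_j|a_j-3|}\le3^{N/3}(8/9)^{|N/3-p|}.$$
The sum of $(8/9)^{|N/3-p|}$ over all integers $p$ is at most $2\sum_{v\ge0}(8/9)^v=18$. This proves (1).

List the binary words in length-lexicographic order. For $N=1,2,\ldots$ in turn, allot the next $\lfloor18\cdot3^{N/3}\rfloor$ words to $N$.

Given the $r$th word allotted to $N$, the strategy enumerates $V_N$ without repetitions until the $r$th tuple $(i_0,\ldots,i_{p-1})$ appears. It then finds the least $t$ with $p_t=p$. If the data seen so far extend some $\lambda_j^t$, it outputs $i_j$. Otherwise it outputs ?.

Now let $n$ be given, and put $N=n+1$. By Lemma 1(3), for large $t$ we have $\min_\psi f\in B_{j(f)}^t$ simultaneously for all $f\in\mathcal R\cap\{\psi_0,\ldots,\psi_n\}$. The map $f\mapsto j(f)$ is injective and all groups are nonempty. Hence $V_N$ contains a tuple of length $p_*$ with $i_{j(f)}=\min_\psi f$ for all these $f$.

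By (1), some word allotted to $N$ names this tuple. With that word, the strategy finds the time $t_*$ and converges finitely to $\min_\psi f$. The position of the word in the list is at most
$$\sum_{N=1}^{n+1}18\cdot3^{N/3}<\frac{18\cdot3^{1/3}}{1-3^{-1/3}}\,3^{n/3}<85\cdot3^{n/3}.$$
The word in position $v\ge1$ has length $\lfloor\log v\rfloor$. Thus our word is shorter than $\alpha n+7$. ∎

Next we turn to lower bounds. They all rely on the following way of observing strategies.

Let $S_0,S_1,\ldots$ be an effective enumeration of all strategies. A *candidate* is a pair $u=(e,w)$ of a number and a binary word, and its *size* is $e+|w|$. There are fewer than $2^{L+2}$ candidates of size at most $L$. List the candidates effectively in order of size as $u_0,u_1,\ldots$, so that
$$u_j=(e,w)\quad\text{implies}\quad j<2^{e+|w|+2}.\tag{2}$$

For $u=(e,w)$, $f\in\mathcal R$ and $t\in\mathbb N$, run each of $S_e(f^0,w),\ldots,S_e(f^t,w)$ for $t$ steps. Discard the first run that has not halted, if any, and all later runs. From the remaining outputs delete all symbols ?, and merge adjacent equal numbers. Call the resulting list $H_t(u,f)$. It is a prefix of $H_{t+1}(u,f)$.

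Let $\beta_t(k)$ be the largest value $\theta_i(k)$, $i\le k$, that is computed within $t$ steps, or 0 if there is none. Put $\beta(k)=\lim_t\beta_t(k)$. Every $b\in\mathcal R$ satisfies $b(k)\le\beta(k)$ for almost all $k$.

Let $g_t(u,f)$ be the last entry of $H_t(u,f)$. Let $g_t^k(u,f)$ be its last entry after truncation to at most $\beta_t(k)+1$ entries. Both values are 0 if the list is empty. They are computable from $u,k,t$ and $f^t$, and they have the following properties.

- **(G1)** For all $u,f,k$, the value $g_t^k(u,f)$ is eventually constant in $t$.
- **(G2)** If $S_e$ with $w$ converges on $f$ to $i$, then $\lim_t g_t(u,f)=i$. If it also makes at most $\beta(k)$ mind changes, then $\lim_t g_t^k(u,f)=i$.

The next construction makes the extremal case of Theorem 2 occur, with all relevant groups of size three. Reserving some indices for a standard numbering and controlling minimality on the rest is a known technique (cf. Kinber [12], Webb [16]).

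**Lemma 3.** *Let $E=\{y_0<y_1<\cdots\}$ be an infinite recursive set, and put $\rho(n)=|E\cap\{0,\ldots,n\}|$. Let $d\in\mathcal R$ be such that $\alpha(n-4\rho(n))-d(n)$ is unbounded above. Then there is a numbering $\varphi$ with $\varphi_{y_i}=\theta_i$ for all $i$ such that the constant functions cannot be $\varphi$-minimal identified with bounded mind changes and nonconstructivity $d(n)+O(1)$.*

*Proof.* Put $n_{-1}=-1$. For $k\ge0$, let $n_k$ be the least $n>n_{k-1}$ such that
$$3^m\ge2^{d(n)+k+2},\qquad\text{where}\quad m=\Big\lfloor\frac{n-n_{k-1}-\rho(n)}3\Big\rfloor-\rho(n).\tag{3}$$
Such an $n$ exists because $m\log3\ge\alpha(n-4\rho(n))-\alpha(n_{k-1}+3)$. The map $k\mapsto n_k$ is recursive.

Set $\varphi_{y_i}=\theta_i$. We define $\varphi$ outside $E$ separately on each block $\{n_{k-1}+1,\ldots,n_k\}$. Fix $k$, and let $m$ be the number in (3) for $n=n_k$. The block has at least $3(m+\rho(n_k))$ indices outside $E$. Divide the first $3(m+\rho(n_k))$ of them into consecutive triples.

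For a triple $A$, let $h_A$ be the constant function with value $\min A$. Call $A$ *spoiled* at stage $t$ if, for some $i<\rho(n_k)$, the computation of $\theta_i(0)$ halts within $t$ steps with value $\min A$. At most $\rho(n_k)$ triples are ever spoiled.

At stage $t$, let $A_1,\ldots,A_m$ be the first $m$ unspoiled triples. Select the lexicographically first tuple $(i_1,\ldots,i_m)\in A_1\times\cdots\times A_m$ that differs from
$$\big(g_t^k(u,h_{A_1}),\ldots,g_t^k(u,h_{A_m})\big)$$
for every candidate $u$ of size at most $d(n_k)+k$. Such a tuple exists by (3). Define $\varphi_{i_j}(x)=\min A_j$ for all $1\le j\le m$ and $x\le t$. Values that are never assigned remain undefined. The assignments are effective and consistent, so $\varphi\in\mathcal P^2$.

The triples $A_1,\ldots,A_m$ eventually stop changing. By (G1), so does the selected tuple. From now on we refer to their final values. Then $\varphi_{i_j}=h_{A_j}$, and no other index up to $n_k$ computes this function. Indeed, the other two members of $A_j$ compute functions with finite domain. Indices outside $E\cup A_j$ never produce the value $\min A_j$. Indices in $E$ up to $n_k$ are excluded because $A_j$ is never spoiled. Hence $\min_\varphi h_{A_j}=i_j\le n_k$.

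Suppose that $S_e$ performs the identification with help-words satisfying $|w_n|\le d(n)+\kappa$ and with mind change bound $b\in\mathcal R$. Choose $k\ge e+\kappa$ so large that $b(n_k)\le\beta(k)$. The candidate $u=(e,w_{n_k})$ has size at most $d(n_k)+k$. By (G2), in block $k$ we have $\lim_t g_t^k(u,h_{A_j})=i_j$ for all $j$. This contradicts the choice of the tuple at large stages. ∎

We can now characterize the recursive bounds that suffice for all Gödel numberings.

**Theorem 4.** *For every $d\in\mathcal R$, the following are equivalent.*

1. *For every Gödel numbering $\varphi$, the class $\mathcal R$ can be $\varphi$-minimal finitely identified with nonconstructivity $d(n)+O(1)$.*
2. *For every Gödel numbering $\varphi$, the constant functions can be $\varphi$-minimal identified with bounded mind changes and nonconstructivity $d(n)+O(1)$.*
3. *$d(n)\ge\alpha n-O(1)$.*

*Moreover, for every $a<\alpha$ there is a Kolmogorov numbering for which the task in (2) cannot be solved with nonconstructivity $an+O(1)$.*

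*Proof.* Theorem 2 shows that (3) implies (1), and (1) clearly implies (2).

Suppose that (3) fails. Then there are $y_0<y_1<\cdots$ with $\alpha y_i-d(y_i)\ge3i$. They can be found effectively, since the condition says that $3^{y_i}\ge2^{3d(y_i)+9i}$. For $E=\{y_i\mid i\in\mathbb N\}$ we have
$$\alpha(y_i-4\rho(y_i))-d(y_i)\ge3i-4\alpha(i+1),$$
which tends to infinity because $4\alpha<3$. The numbering given by Lemma 3 is a Gödel numbering, since $i\mapsto y_i$ compiles $\theta$ into it. So (2) fails.

For the last assertion we may assume that $a$ is positive and rational. Choose a positive integer $q$ with $a<\alpha(1-4/q)$. Put $y_i=qi$ and $d(n)=\lceil an\rceil$. Since $\rho(n)\le n/q+1$, Lemma 3 applies. The resulting numbering satisfies $\varphi_{qi}=\theta_i$ and is therefore a Kolmogorov numbering. ∎

The numbering that defeats $d$ must depend on $d$. To see this, let $\varphi$ be a Gödel numbering and $Z$ a recursive set of $\varphi$-programs for the empty function. Delete these programs, keep the order of the others, and apply Theorem 2. This gives the bound
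$$\alpha\big(n-|Z\cap\{0,\ldots,n\}|\big)+7$$
for $\varphi$. By padding, $Z$ can always be taken infinite. So each individual Gödel numbering allows some unbounded saving over $\alpha n$.

There are also Gödel numberings in which the complement of $Z$ is an arbitrarily sparse infinite recursive set. A linear lower bound therefore cannot hold for every Gödel numbering. We show next that it holds for every Kolmogorov numbering.

Here we no longer control the numbering, which may contain unwanted small programs for our targets. We steer the targets away from these programs by a standard diagonalization. The next lemma combines this with a switch that decides, separately for each target, whether it gets a small program.

Let $\mathcal F$ be the class of total functions that are zero almost everywhere, represented by finite tables. A *rule* is a total algorithm $X$ that receives $k,T,t\in\mathbb N$ and $2^k$ functions from $\mathcal F$, and returns a subset of $\{0,\ldots,2^k-1\}$.

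**Lemma 5.** *Let $\varphi$ be a Kolmogorov numbering, let $\gamma\ge1$ be rational, and let $X$ be a rule. There is a positive integer $C$ with the following property. For every $k$ and $m=2^k$, there are a number $T$ and functions $f_{j,t},f_j\in\mathcal F$ ($j<m$, $t\in\mathbb N$) such that, with $X_t=X(k,T,t,f_{0,t},\ldots,f_{m-1,t})$, every $j<m$ satisfies:*

1. *$f_{j,t}=f_j$ for almost all $t$.*
2. *If $i$ is a $\gamma$-short $\varphi$-program for $f_j$, then $i<T$ if and only if $j\in X_t$ for infinitely many $t$.*
3. *$\min_\varphi f_j\le Cm^\gamma$.*

*Proof.* For every pair $(r,k)\in\mathbb N^2$ we run a process with $m=2^k$ and $T=\lceil(4^rm)^\gamma\rceil$. The value of $r$ will be fixed later.

For each $j<m$, the process maintains a function $F_j\in\mathcal F$ and a nonempty prefix $\tau_j$ of $F_j$. Initially $F_j=(j,0,0,\ldots)$ and $\tau_j=(j)$. Let $f_{j,t}$ be the value of $F_j$ at the start of stage $t$. Stage $t$ consists of two steps.

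- **(A)** For every $j\in X_t$, append $F_j(|\tau_j|)$ to $\tau_j$.
- **(B)** Look for $i<T$ and $j<m$ such that, for all $x\le|\tau_j|$, the computation of $\varphi_i(x)$ halts within $t$ steps with value $F_j(x)$. If there is such a pair, take the first one, increase $F_j(|\tau_j|)$ by one, and append the new value to $\tau_j$.

Suppose that (B) uses the pair $(i,j)$. From then on $\varphi_i$ contradicts $\tau_j$, and hence all later versions of $F_j$. It also differs from every other $F_{j'}$ at argument 0. So $i$ is never used again, and (B) acts at most $T$ times. Each $F_j$ therefore reaches a final value $f_j$, which proves (1).

Suppose that $j\in X_t$ for only finitely many $t$. Then $\tau_j$ is eventually constant. If $\varphi_i=f_j$ for some $i<T$, then (B) acts at all large stages, which is impossible. Hence every program for $f_j$ is at least $T$.

For the other direction of (2), define one numbering $\eta$ from all the processes. At index $2^r(2(2^k+j)+1)$, where $j<2^k$, put the union of the strings $\tau_j$ of process $(r,k)$. These indices are distinct and smaller than $2^{r+2}m$. All other indices compute the empty function.

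Let $C_1$ be the constant of a compiler from $\eta$ into $\varphi$. It depends on neither $r$ nor $k$. Fix $r$ with $2^r>4C_1$. If $j\in X_t$ infinitely often, then the union of the strings $\tau_j$ is $f_j$, and so
$$\min\nolimits_\varphi f_j\le C_1 2^{r+2}m<4^rm .$$
Every $\gamma$-short program for $f_j$ is then smaller than $T$. This proves (2).

Keep this $r$, and write $T_k$ for the threshold of process $(r,k)$. The process creates at most $2^k+T_k$ functions: the initial ones, and one for each action of (B). Define a numbering $\zeta$ by allotting consecutive intervals of lengths $2^k+T_k$ to $k=0,1,\ldots$. In the $k$th interval, list these functions as they are created. Unused indices compute the empty function.

Each $f_j$ has a $\zeta$-index below $\sum_{k'\le k}(2^{k'}+T_{k'})=O(2^{\gamma k})$. Compiling $\zeta$ into $\varphi$ gives (3). ∎

For matching upper bounds we need small programs for the branches in Lemma 1. Let $\varphi$ be a Gödel numbering. For every power of two $N$ and every $j<N$, let $\chi_{N+j}$ be the union of the leaves $\lambda_j^t$ constructed from $\varphi$ and $N$. It is the empty function if leaf $j$ never appears. Let $\chi_0$ be empty, too. Then $\chi\in\mathcal P^2$. If $c$ compiles $\chi$ into $\varphi$, Lemma 1(3) gives
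$$\varphi_{c(N+j(f))}=f\qquad\text{for all }f\in\mathcal R\cap\{\varphi_0,\ldots,\varphi_{N-1}\}.\tag{4}$$

If $\varphi$ is a Kolmogorov numbering, choose $c$ with $c(i)\le D(i+1)$. Given $\gamma$ and $n$, let $s$ be the least power of two with $s^\gamma\ge4D(n+1)$. Let $N$ be the largest power of two with $2DN\le s^\gamma$. Then $N>n$, the number $N$ is computable from $s$, and $s=O((n+1)^{1/\gamma})$. Since $c(N+j)\le2DN\le s^\gamma$, every $f\in\mathcal R$ satisfies:
$$\text{if }s\le\min\nolimits_\varphi f\le n,\text{ then }c(N+j(f))\text{ is a }\gamma\text{-short program for }f.\tag{5}$$

**Theorem 6.** *Let $\varphi$ be any Kolmogorov numbering, and let $\gamma\ge1$ be rational.*

1. *There is a finite $\gamma$-short identification of $\mathcal R$ with respect to $\varphi$ with nonconstructivity $O((n+1)^{1/\gamma})$.*
2. *There is an $\varepsilon>0$, depending only on $\varphi$ and $\gamma$, such that every $\gamma$-short identification of $\mathcal F$ with respect to $\varphi$ with bounded mind changes has $|w_n|\ge\varepsilon n^{1/\gamma}$ for almost all $n$.*

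*In particular, the optimal amount for $\varphi$-minimal finite identification of $\mathcal R$ is $\Theta(n)$.*

*Proof.* For (1), choose $s$ and $N$ as above, and apply Lemma 1 to $\varphi$ and $N$. The help-word starts with $1^{\log s}0$. It continues with $s$ bits saying which of $\varphi_0,\ldots,\varphi_{s-1}$ are total, and ends with $p_*$ in binary. Its length is $s+O(\log s)$.

The strategy computes $N$, $t_*$ and the strings $\lambda_j^*$. It outputs ? until the data extend one of these strings, which reveals $j(f)$. It then finds all $i<\min\{s,N\}$ such that $\varphi_i$ is total and extends $\lambda_{j(f)}^*$. By Lemma 1(3), these are exactly the programs for $f$ in that range. If there is one, the strategy outputs the least. Otherwise $\min_\varphi f\ge s$, because $\min_\varphi f\le n<N$. In this case it outputs $c(N+j(f))$, which is correct by (5).

For (2), consider the following rule. Given $k,T,t$ and functions $F_0,\ldots,F_{m-1}$, where $m=2^k$, it returns the first subset of $\{0,\ldots,m-1\}$ that differs from
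$$\{j<m\mid g_t^k(u,F_j)<T\}$$
for every candidate $u$ of size at most $m-2$. There are fewer than $2^m$ such candidates, so the rule is total. Apply Lemma 5. By (G1) and Lemma 5(1), for each $k$ the sets $X_t$ converge to a set $X_\infty$.

Let $S_e$ perform the identification with help-words $w_n$ and mind change bound $b$. We may assume that $b$ is nondecreasing. For $n\ge C$, let $k$ be largest with $C2^{\gamma k}\le n$. If $n$ is large, then
$$b(n)\le b\big(\lceil C2^{\gamma(k+1)}\rceil\big)\le\beta(k),$$
since the middle term is recursive in $k$.

Put $u=(e,w_n)$. Every $f_j$ has a program of index at most $n$. By (G2), $\lim_t g_t^k(u,f_j)$ is a $\gamma$-short program for $f_j$. By Lemma 5(2), it is smaller than $T$ exactly if $j\in X_\infty$. Thus, for large $t$, the set that the rule associates with $u$ equals $X_t$. It follows that $u$ has size at least $m-1$, that is,
$$|w_n|\ge2^k-1-e>\tfrac12(n/C)^{1/\gamma}-1-e .$$
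So $\varepsilon=\frac13C^{-1/\gamma}$ works. ∎

We now drop the bound on mind changes. The amount then falls exponentially, and we can determine it up to an additive constant. Part (1) below uses the counting strategy of [8, Theorem 3] with a more economical encoding. Part (3) supplies the missing lower bound.

**Theorem 7.** *Let $\gamma\ge1$ be rational.*

1. *For every $\psi\in\mathcal P^2$, the class $\mathcal R$ can be $\psi$-minimal identified in the limit with nonconstructivity $\lceil\log(n+1)\rceil$.*
2. *For every Kolmogorov numbering, there is a $\gamma$-short identification of $\mathcal R$ in the limit with nonconstructivity $\frac1\gamma\log(n+1)+O(1)$.*
3. *For every Kolmogorov numbering, every $\gamma$-short identification of $\mathcal F$ in the limit has $|w_n|\ge\frac1\gamma\log(n+1)-O(1)$ for all $n$. The constant may depend on the strategy.*

*Proof.* We first recall the counting procedure from [8]. Suppose that $s$ and the number $z$ of indices $i<s$ with $\psi_i$ total are known. On input $f^\ell$, dovetail these $s$ programs until $z$ of them have halted on all of $0,\ldots,\ell$. Return the least of these $z$ programs that agrees with the data, if there is one. For large $\ell$, the programs found are exactly the total ones. So the procedure eventually always returns $\min_\psi f$ if $f$ has a program below $s$, and eventually returns nothing otherwise.

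For (1), put $k=\lceil\log(n+1)\rceil$ and $s=2^k$. If $z=0$, there is nothing to learn. Otherwise write $z-1$ with exactly $k$ bits. The length of this word determines $s$, so the strategy can run the procedure. It outputs ? whenever nothing is returned.

For (2), choose $s$ and $N$ as in (5), and write $z$ with exactly $1+\log s$ bits. The strategy runs the procedure for the given numbering $\varphi$ and outputs its result, if any. Otherwise it outputs $c(N+j)$ for the least $j<p_\ell$ such that $\lambda_j^\ell$ is comparable with $(f(0),\ldots,f(\ell))$, or ? if there is no such $j$. By Lemma 1, for large $\ell$ the only such $j$ is $j(f)$. The limit is therefore $\min_\varphi f$ if this is below $s$. Otherwise it is $\gamma$-short by (5).

For (3), apply Lemma 5 to the rule that returns
$$\{j<2^k\mid g_t(u_j,F_j)\ge T\}.$$
Let $S_e$ perform the identification with help-words $w_n$. For $n\ge C$, let $k$ be largest with $C2^{\gamma k}\le n$, and let $j$ be such that $u_j=(e,w_n)$.

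Suppose that $j<2^k$. By (G2) and Lemma 5, $g_t(u_j,f_{j,t})$ converges to a $\gamma$-short program $i$ for $f_j$. By the choice of the rule, $j\in X_t$ infinitely often exactly if $i\ge T$. By Lemma 5(2), this happens exactly if $i<T$, a contradiction.

Hence $j\ge2^k$, and (2) yields
$$|w_n|>k-e-2>\tfrac1\gamma\log(n/C)-e-3 .$$
The finitely many $n<C$ are absorbed by the constant. ∎

Finally, Lemma 1 shows that finite identification is cheap if minimality is not required, or if all programs are total. For indexed families, Theorems 5 and 6 of [8] show that $2\log n$ bits suffice, whereas $a\log n$ bits with $a<1$ may not. We improve the upper bound. The lower bound below is the diagonal argument of [8], with the additive constant made explicit.

**Theorem 8.** *Nonconstructivity $\lceil\log(n+1)\rceil$ suffices*

1. *to identify $\mathcal R$ finitely with respect to any Gödel numbering, and*
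2. *to identify $\{\psi_i\mid i\in\mathbb N\}$ finitely and $\psi$-minimally, for any $\psi\in\mathcal R^2$.*

*The amount $\log(n+1)-O(1)$ is necessary in (1) for every Kolmogorov numbering, and in (2) for some $\psi\in\mathcal R^2$.*

*Proof.* Put $k=\lceil\log(n+1)\rceil$ and $N=2^k$. The help-word is $p_*-1$, written with exactly $k$ bits. The strategy recovers $N$ and $t_*$, and waits until the data reveal $j(f)$. In (1) it outputs $c(N+j(f))$, which is correct by (4). In (2) it outputs the least $i<N$ such that $\psi_i$ extends $\lambda_{j(f)}^*$. This is $\min_\psi f$ by Lemma 1(3).

For the lower bounds, let $\psi_{2j}$ be the constant function with value $j$. Put $\psi_{2j+1}(x)=j$ if $x=0$ or $H_{x-1}(u_j,\psi_{2j})$ is empty, and $\psi_{2j+1}(x)=j+1$ otherwise. Then $\psi\in\mathcal R^2$.

If all lists $H_t(u_j,\psi_{2j})$ are empty, then $u_j$ does not converge on $\psi_{2j}$. Otherwise $\psi_{2j}\ne\psi_{2j+1}$, and $u_j$ outputs a number on a common initial segment of the two functions. In either case, $u_j$ does not converge finitely to correct programs on both, whatever numbering is used for the hypotheses.

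Let $S_e$ be a successful strategy, and let $u_j=(e,w_n)$. With respect to $\psi$, we must have $n<2j+1$. With respect to a Kolmogorov numbering, we must have $n<C(2j+2)$, where $C$ is the constant of a compiler for $\psi$. In both cases, (2) gives $|w_n|\ge\log(n+1)-O(1)$. ∎

## 4. Conclusions

Both bounds whose optimality was left open by Freivalds and Zeugmann can be improved, and the new bounds are tight. For minimal finite identification of all recursive functions, $n+1$ is replaced by $\frac{\log3}{3}n+7$. No recursive bound that falls below this by an unbounded amount works for all Gödel numberings (Theorems 2 and 4). For minimal identification in the limit, $2\log n$ is replaced by $\lceil\log(n+1)\rceil$. This is optimal up to an additive constant in every Kolmogorov numbering (Theorem 7).

The results also locate the source of the difficulty. In a Kolmogorov numbering, minimality alone costs $\log n\pm O(1)$ bits, and so does finite convergence alone. Together they cost $\Theta(n)$ bits, and no recursive allowance of mind changes lowers this order. The exponential gap between finite learning and learning in the limit persists for $\gamma$-short programs (Theorems 6–8).

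For an individual Kolmogorov numbering, Theorem 6 determines only the order of growth. It would be interesting to find the leading coefficient for a concrete one, or to characterize the coefficients that can occur.
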